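# Bootstrap Random Forests: Asymptotic Normality and Variance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a central limit theorem for Breiman's random forest as it is implemented: resamples of size $n$ drawn with replacement, greedy CART splits, no sample splitting, and trees grown to full depth. Such a forest is a $V$-statistic of kernel size $k=n$, where the usual variance ratio conditions cannot hold. We consider sparse regression on $d\ge n^{1+\alpha}$ binary features, with any candidate fraction above $1-2^{-1/2}$. This includes the software defaults $1/3$ and $1$. The prediction is shown to be asymptotically linear and normal, with variance $1/n$ up to logarithmic factors. Under symmetric noise it is centered at the true regression function. The jackknife-after-bootstrap estimates its variance consistently, which gives asymptotically exact confidence intervals.

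**Keywords:** $V$-statistics, random forests, bootstrap, asymptotics, variance estimation.

## 1 Introduction

This paper gives a distribution theory for random forests in the form in which they are run. Given observations $Z_1,\dots,Z_n$ and a randomized tree $T$, an ensemble built from resamples of size $k$ drawn with replacement is the $V$-statistic

$$V_{n,k}=n^{-k}\sum_{i_1=1}^n\cdots\sum_{i_k=1}^n \mathbb E_\omega\, T(Z_{i_1},\dots,Z_{i_k};\omega).$$

Breiman's forest [3] takes $k=n$.

Zhou, Mentch and Hooker [25] used this formulation to extend inference for subsampled ensembles to sampling with replacement. Their simulations go up to $k=n$, but their limit theorems require $k=o(n)$. Normality is usually derived from the fact that two base learners share a vanishing fraction of their data. Two bootstrap trees share about 63% of their distinct observations. Each also uses the same responses to choose its splits and to fill its leaves.

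We show that in high dimensions the splits supply the missing subsampling. Our contributions are:

- a central limit theorem for the unmodified algorithm, with no assumption on its Hoeffding components;
- a bias bound that centers the limit at the regression function under symmetric noise;
- consistency of a variance estimate computed from the forest's own trees.

To our knowledge, this is the first central limit theorem for fully grown CART forests built on bootstrap samples of size $n$. It concerns a specific model, sparse regression with many binary features, in the spirit of [20].

Section 2 reviews earlier work. Section 3 states the limit theorem and explains the proof. Section 4 treats variance estimation, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Related Work on $U$- and $V$-statistics

For a kernel of size $k$, let $\zeta_k$ be its variance and $\zeta_1$ the variance of its conditional mean given one argument. Following Mentch and Hooker [14], Peng, Coleman and Mentch [15] prove normality of subsampled ensembles under a condition of the form $\zeta_k/(n\zeta_1)\to0$. In [25], a $V$-statistic is rewritten as a $U$-statistic of the same order, and this condition is imposed on the new kernel. Since $\zeta_k\ge k\zeta_1$ for every kernel, the condition fails at $k=n$.

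The linearization bounds of [17] and the jackknife theory of [12] also need $k=o(n)$. The limit theory of [1] permits larger orders, but assumes convergence of the Hoeffding projections.

Results for specific forests modify the algorithm. Wager and Athey [22] and Syrgkanis and Zampetakis [20] use honest trees on subsamples of size $o(n)$. Cattaneo, Klusowski and Underwood [5] use partitions that ignore the data. Bettinger and Portier [2] allow response-dependent splits and sampling with replacement, and obtain risk bounds for small resamples. The results of [6, 13] concern consistency of depth-limited CART.

The standard variance estimates are the Infinitesimal Jackknife (IJ) [8, 23] and the jackknife-after-bootstrap [7, 18, 23]. The IJ can underestimate the variance of a bagged statistic [16]. Xu, Zhu and Shao [24] report severe bias for all the methods they compare when $k>n/2$.

## 3 Bootstrap Forests

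### 3.1 Algorithm and Model

The observations $Z_i=(X_i,Y_i)\in\{-1,1\}^d\times\mathbb R$ are i.i.d. A tree draws $n$ of them with replacement, and observation $i$ appears $N_i$ times. At each node it samples $K$ of the $d$ features without replacement. Among the candidates that separate the node, it splits on the one with the largest *gain*, the decrease in the residual sum of squares. Ties are broken uniformly.

A node is a leaf if it holds at most $n_0$ draws or if no candidate separates it. Here $n_0\ge1$ is fixed. The output $T$ is the mean response of the draws in the leaf containing the test point $x$. The forest prediction is

$$V_n=\mathbb E_*T,$$

where $\mathbb E_*$ averages over the resample and the tree's randomization.

Write $[s]=\{1,\dots,s\}$ and suppose that

$$Y=\mu(X_{[s]})+\varepsilon .$$

The signal vector $X_{[s]}$, the remaining $d-s$ *noise features* and $\varepsilon$ are mutually independent. The noise features are uniform on $\{-1,1\}$. The number $s\ge0$, the function $\mu$, the vector $x_{[s]}$ and the laws of $X_{[s]}$ and $\varepsilon$ do not depend on $n$. The algorithm does not know which features carry signal. We write $\mu(x)$ for $\mu(x_{[s]})$ and assume the following.

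- **(A1)** $n^{1+\alpha}\le d\le n^A$ for some $\alpha>0$ and $A<\infty$, and $K/d\to\gamma\in(1-2^{-1/2},\,1]$.
- **(A2)** $\mathbb P(X_{[s]}=x_{[s]})>0$, and $\operatorname{cov}(X_j,Y\mid X_I=x_I)\ne0$ for all $I\subset[s]$ and $j\in[s]\setminus I$.
- **(A3)** $\varepsilon$ has mean zero, $\mathbb Ee^{t|\varepsilon|}<\infty$ for some $t>0$, and $\varepsilon$ has an absolutely continuous density with Fisher information $\mathcal I<\infty$.

Condition (A2) says that a greedy split can see each relevant feature. If $X_{[s]}$ has full support, it holds for Lebesgue almost every $\mu$.

### 3.2 Asymptotic Normality

**Theorem 3.1.** *Assume (A1)–(A3) and let $\sigma_n^2=\operatorname{var}(V_n)$. There are constants $c,C>0$ and mean zero functions $\phi_n$ with $|\phi_n|\le(\log n)^C$ such that, for large $n$,*

$$\Big\|V_n-\mathbb EV_n-\frac1n\sum_{i=1}^n\phi_n(Z_i)\Big\|_2\le n^{-1/2-c},\qquad \frac1{n\mathcal I}\le\sigma_n^2\le\frac{(\log n)^C}{n},$$

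*and*

$$\sup_z\Big|\mathbb P\Big(\frac{V_n-\mathbb EV_n}{\sigma_n}\le z\Big)-\Phi(z)\Big|\le n^{-c}.$$

*If $\varepsilon$ is symmetric, then $|\mathbb EV_n-\mu(x)|\le n^{-1/2-c}$, and therefore*

$$\frac{V_n-\mu(x)}{\sigma_n}\stackrel d\to\mathcal N(0,1).$$

**Remark.** When $n_0=1$, each tree interpolates its resample and returns one noisy response. The forest nevertheless attains the parametric rate up to logarithms. The lower limit on $\gamma$ enters because a branch has about $\log_2n$ nodes. A given feature is never offered on it with probability about $(1-\gamma)^{\log_2n}$, and (A1) makes this $o(n^{-1/2})$.

### 3.3 Representation As Weighted $U$-statistics

The proof has two main steps.

First, two trees rarely split on the same noise feature. Near the root this is due to the bootstrap, and deeper down it is due to $d\gg n$. As a result, the forest can be averaged over the noise features with negligible error. The underlying fact is the asymptotic independence of correlated Gaussian extremes [19].

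Second, a split on a noise feature keeps about half of a node. The greedy choice makes this half far from uniform, but its density is nearly a smooth function of one linear statistic. We use this to write the averaged tree as

$$G=\sum_b H_{0,b}f_b,\qquad \|f_b\|_\infty\le\frac{(\log n)^C}{m_b}+\frac{n^{-c}}{\sqrt{m_b}},\qquad m_b=2^{-b}n.$$

Here $H_{0,b}f_b$ is a weighted average of a kernel $f_b$ over subsamples of size about $m_b$. The reduction in [25] produces one $U$-statistic of order $n$. This one produces a sum over dyadic orders, in which large orders have negligible variance and small orders are nearly linear.

## 4 Variance Estimation

### 4.1 Jackknife-after-Bootstrap

Let $V_{(i)}=\mathbb E_*[T\mid N_i=0]$ be the average of the trees that omit observation $i$. Put

$$\hat\sigma_n^2=\sum_{i=1}^n(V_{(i)}-\bar V)^2,\qquad \bar V=\frac1n\sum_{i=1}^nV_{(i)}.$$

**Theorem 4.1.** *Under (A1)–(A3), $\hat\sigma_n^2/\sigma_n^2\to1$ in probability. Hence $V_n\pm z\hat\sigma_n$ covers $\mathbb EV_n$ with probability tending to $2\Phi(z)-1$. If $\varepsilon$ is symmetric, the same holds for $\mu(x)$. These conclusions remain true when $V_n$ and the $V_{(i)}$ are computed from $B$ trees, provided $B/(n\log n)^2\to\infty$.*

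### 4.2 Infinitesimal Jackknife

At $k=n$, linearity alone does not justify $\hat V_{\rm IJ}=\sum_i\operatorname{cov}_*(N_i,T)^2$. Suppose a base learner averages the responses of its $D$ distinct observations, so that the ensemble equals $\bar Y$. Conditioning on the set of observations drawn gives

$$\operatorname{cov}_*(N_i,T)=(Y_i-\bar Y)\,\mathbb E_*\frac{n-D}{D(n-1)}.$$

Since $D/n$ concentrates at $1-e^{-1}$, we get $\hat V_{\rm IJ}/\operatorname{var}(\bar Y)\to(e-1)^{-2}\approx0.34$. A nominal 95% interval then has coverage near 75%. The IJ measures the effect of repeating an observation, which can be smaller than the effect of including it. For this reason we use the deletion estimate.

## 5 Conclusion

In the model studied here, Breiman's algorithm supports normal confidence intervals without honesty, subsampling or pruning. Under symmetric noise these are intervals for the regression function itself.

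The proof needs uniform binary noise features and $d\ge n^{1+\alpha}$, so it does not cover continuous features or fixed dimension. It determines $\sigma_n^2$ only up to a logarithmic factor, although Theorem 4.1 estimates it consistently. We have not determined whether the IJ is consistent for these forests, nor the smallest sufficient number of trees.

## Appendix A: Proofs

### A.1 Notation and One Split

By flipping features and shifting responses, assume $x=(1,\dots,1)$ and $\mu(x)=0$. Put $L=\log n$ and take $n$ large. The constants $c,C>0$ may change from line to line, and $\Lambda$ denotes a quantity of the form $CL^C$.

An event is *rare* if its probability is at most $e^{-cL^3}$. It stays rare under a change of measure with density $e^{O(L^2)}$. Rare events contribute less than any power of $n$ to the expectations below, and we omit these contributions.

Put $m_a=2^{-a}n$. Choose $a_*$ so that $m_*=m_{a_*}\in[L^{C_*},2L^{C_*})$. Only finitely many exponents occur in the quantities $\Lambda$, and none depends on $C_*$. We fix $C_*$ so large that $\Lambda/\sqrt{m_*}\to0$ for all of them.

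**Good sets.** Let $N,N'$ be the bootstrap counts of two trees. The *mark* of row $i$ is $M_i=(X_{i,[s]},\varepsilon_i,N_i,N_i')$. Until Section A.6 the marks are fixed and satisfy $|\varepsilon_i|,N_i,N_i'\le L^3$.

Consider all functions $u$ of a mark that are products of four factors:

- the indicator of a value of $X_{[s]}$;
- one of $1,Y,Y^2$;
- one of $1,N,N^2,\mathbf 1\{N=0\}$;
- one of the same four functions of $N'$.

Let $\bar u$ be the population mean of $u$ when $N,N'$ are independent Poisson(1) variables. A set $S\subset[n]$ is *$a$-good* if

$$\Big|\sum_{i\in S}u(M_i)-m_a\bar u\Big|\le L^{20}\sqrt{m_a}\quad\text{for all such }u.$$

A *uniform half* of $S$ is $\{i\in S:v_i=1\}$, where the $v_i$ are independent signs. We have $|u|\le CL^{18}$ and $\sqrt{m_a}/2=\sqrt{m_{a+1}/2}$. By Hoeffding's inequality, for $a<a_*$, a uniform half of an $a$-good set is therefore $(a+1)$-good except rarely.

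**Nodes.** Only the branch containing $x$ matters. A node on it is a pair $(I,S)$. Here $I\subset[s]$ lists the signal features used so far, and $S$ consists of all rows agreeing with $x$ on the noise features used so far. The *level* $a$ is the number of those noise features. The node is *good* if $a\le a_*$ and $S$ is $a$-good.

Row $i\in S$ has weight $w_i=N_i\mathbf 1\{X_{i,I}=x_I\}$. Let $W$ be the total weight and $\bar Y_w$ the weighted mean. A separating column $v\in\{-1,1\}^n$ has

$$\operatorname{gain}(v)=\frac{\big(\sum_Sv_iw_i(Y_i-\bar Y_w)\big)^2}{W\big(1-(\sum_Sv_iw_i/W)^2\big)}.\tag{1}$$

Define $\tau_I^2=2\,\mathbb P(X_I=x_I)\operatorname{var}(Y\mid X_I=x_I)$ and

$$g_i=\frac{w_i(Y_i-\mathbb E[Y\mid X_I=x_I])}{\tau_I},\qquad t(v)=m_a^{-1/2}\sum_{i\in S}v_ig_i .$$

The *share* of a row set $U$ in the node is $m_a^{-1}\sum_{U\cap S}g_i^2$. At a good node, the definition of goodness gives:

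- $S$ has share $1+O(\Lambda m_a^{-1/2})$.
- A $b$-good subset of $S$ with $b\le a_*$ has share $2^{a-b}(1+o(1))$.
- The rows drawn by the other tree have share $1-e^{-1}+o(1)<2/3$.
- Every unused signal feature has gain at least $cm_a$, by (A2).

To break ties, attach to each column an independent uniform key for each step of each tree. Rank columns by gain and then by key, placing nonseparating columns last. Let $\nu$ be the law of a noise column with its keys.

The *extreme set* $\mathcal E$ of a node is the top-ranked set of $\nu$-measure $\pi=m_*^2/d$. It is invariant under $v\mapsto-v$. It depends only on the current key and the entries in rows of positive weight. With $\bar\Phi=1-\Phi$, put

$$\rho(t)=n^{-1}+Ke^{-2K\bar\Phi(t)}+Ke^{-2K\Phi(t)}.$$

**Lemma A.1.** *We have $|\rho^{(k)}|\le\Lambda\rho$ for $k\le4$. At a good node of level $a$, the following hold.*

*(i) The best of $K'\in[K-s,K]$ independent noise columns has a $\nu$-density $q$ with $\int|q-\rho(t)|\,d\nu\le\Lambda m_a^{-1/2}$.*

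*(ii) There is a constant $\beta_0>0$ with the following property. Let $\nu(D)\le\pi$, where $D$ depends only on keys and on entries in a row set $U$ of share at most $\beta$. Then*

$$d\,\nu(\mathcal E\cap D)\le\begin{cases}d^{-0.01+o(1)},&\beta=2/3,\\ n^{-1-c},&\beta=\beta_0.\end{cases}$$

*Proof.* For $y=2K\bar\Phi(t)$ we have $|y^{(k)}|\le\Lambda(1+y)$, by treating $|t|\le L$ and $|t|>L$ separately. The first four derivatives of $Ke^{-y}$ are thus bounded by $\Lambda(1+y)^4Ke^{-y}$. This is at most $\Lambda Ke^{-y}$ if $y\le L^2$, and at most $1/n$ otherwise. The last term of $\rho$ is handled by symmetry.

We use Cramér's theorem in the following form [10]. If independent centered variables are bounded by $\delta$ and have total variance one, then their sum exceeds $y\in[0,c/\delta]$ with probability $\bar\Phi(y)\exp\{O((1+y^3)\delta)\}$.

By (1), goodness and Hoeffding's inequality, except rarely,

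$$\big(W\operatorname{gain}(v)/(\tau_I^2m_a)\big)^{1/2}=|t(v)|+O(\Lambda m_a^{-1/2}).$$

Let $p(v)$ be the $\nu$-measure of the columns that beat $v$. Outside a rare set, Cramér's theorem gives

$$p=2\bar\Phi(|t|)\big(1+O(\Lambda m_a^{-1/2})\big)\quad\text{for }|t|\le L.$$

For $|t|>L$, both $Kp$ and $K\bar\Phi(|t|)$ are at most $1/n$.

Now $q=K'(1-p)^{K'-1}$. If $K\bar\Phi(|t|)>L^2$, both $q$ and $\rho$ are $O(1/n)$. Otherwise $|q-\rho|\le\Lambda m_a^{-1/2}q+O(1/n)$. This proves (i).

Outside a rare set, $\mathcal E$ is contained in $\{|t|\ge y_0\}$, where $y_0^2=(2-o(1))\log d$. Split $t$ into its sums over $U$ and over $S\setminus U$. The latter is independent of $D$. For $0<\theta<1$, Hoeffding's inequality gives

$$\nu(\mathcal E\cap D)\le d^{-\theta^2/\beta+o(1)}+\pi\,d^{-(1-\theta)^2+o(1)}.$$

For $\beta=2/3$, take $\theta=0.9$. For the other case, choose $\theta$ with $(1+\alpha)(1-\theta)^2>1$ and put $\beta_0=\theta^2/2$. ∎

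Fix an integer $R$ with $2^{1-R}\le\beta_0$, and put $\kappa=1/250$.

### A.2 Conditioning on the Past of a Branch

We first make a harmless change to the tree. At levels $a<a_*$, if some unused signal feature is a candidate, take the best such feature without examining the noise columns. Lemma A.2 shows that this changes the branch only rarely.

A *state* $h$ consists of a node and independent laws for the noise columns. Column $j$ is either *disabled*, meaning that it cannot win, or has law $\nu_j=\nu(\cdot\mid E_j^c)$. A state is *fresh* if no column is disabled and every $E_j$ is empty.

The *transcript* of a run records the candidate sets, the signal keys, and the indices and columns of the winners. Denote its law by $\mathbb P_h$. Conditioning on one step produces another state. Each noise candidate that was examined and lost has $E_j$ enlarged by the set of columns that would have beaten the winner. A noise winner is constant on the child, so it can be disabled.

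A state at $(I,S)$ of level $a$ is *admissible* if:

- its node is good and at most $a$ columns are disabled;
- each $E_j$ is invariant under $v\mapsto-v$;
- every $E_j$ lies in $\bigcup_{a'<a}\mathcal E_{a'}$, where $\mathcal E_{a'}$ is empty or is the extreme set of a good node of level $a'$ whose row set contains $S$.

We call those nodes its ancestors. A run is *regular* if its nodes are good until it reaches level $a_*$, and some candidate lies in the extreme set whenever noise columns are examined. In a regular run, noise winners lie in the extreme set, as do all columns that would have beaten a winner at such a step.

**Lemma A.2.** *A run from an admissible state is regular, and agrees with the original algorithm, except rarely. A regular run has $n^{o(1)}$ steps, and its states are admissible until it reaches level $a_*$. Before any irregularity, the conditional law of a noise winner is invariant under $v\mapsto-v$ and is bounded by $2d\,\nu$.*

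*Proof.* A regular run has at most $a_*+s+2m_*$ steps, since every split removes a row. Each step adds measure at most $\pi$ to $E_j$. Hence $\nu_j\le2\nu$, and the claim about the winner follows. In particular, goodness passes to the child except rarely.

Every later node has share at most $2/3$ in each ancestor. By Lemma A.1(ii), its extreme set satisfies $\nu_j(\mathcal E)\ge\pi/2$ for the laws $\nu_j$ of an admissible state. So all candidates miss it with probability at most $e^{-cm_*^2}$. Apply this at each step before level $a_*$. On reaching level $a_*$, apply it at once to all $2^{2m_*}$ possible subsets and $2m_*$ remaining steps.

Finally, noise gains at good nodes are at most $\Lambda$ except rarely, whereas unused signal features have gain at least $cm_*$. ∎

Sums over the steps of a run are henceforth stopped at its first irregularity.

**Lemma A.3.** *Let $h$ be admissible. Obtain $h^+$ by conditioning each column further to avoid a subset of $\mathcal E^+$, where $\nu(\mathcal E^+)\le n^{o(1)}/d$. In addition, disable or fix at given values a set $J$ of $n^{o(1)}$ columns. If $\mathcal E_r$ is the extreme set at step $r$, then*

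$$\|\mathbb P_h-\mathbb P_{h^+}\|_{\rm TV}\le\frac{n^{o(1)}}d+2d\,\mathbb E_h\sum_r\nu(\mathcal E^+\cap\mathcal E_r)+\mathbb P_h(\text{a fixed column lies in some }\mathcal E_r).$$

*The bound also holds for an initial segment of the run, and conditionally on the candidate sets.*

*Proof.* Fix a regular transcript. Let $D_j$ be the set of values of column $j$ that would have beaten a winner at a step where $j$ was examined. Then $\nu(D_j)\le n^{o(1)}/d$. Up to factors common to both laws, the density of the transcript is

$$\prod_{\text{winners }j}\frac{d\nu_j}{d\nu}(v^{j})\prod_{\text{other enabled }j}\big(1-\nu_j(D_j)\big).$$

Suppose that no winner has its index in $J$ or its column in $\mathcal E^+$, and that no fixed column lies in any $\mathcal E_r$. On passing to $h^+$, the factors of the winners and of the indices in $J$ do not decrease. For the other indices, $\nu_j^+(D_j)\le\nu_j(D_j)+n^{o(1)}d^{-2}$. The density ratio is therefore at least $1-n^{o(1)}/d$.

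It remains to bound the $\mathbb P_h$-probability of the excluded transcripts. At step $r$, an index in $J$ wins with probability at most $2\pi|J|$. The winner lies in $\mathcal E^+$ with probability at most $2d\,\nu(\mathcal E^+\cap\mathcal E_r)$. ∎

If $h^+$ differs from $h$ only by disabled columns and constraints from ancestors, Lemma A.1(ii) now gives

$$\|\mathbb P_h-\mathbb P_{h^+}\|_{\rm TV}\le\begin{cases}n^{-2\kappa}&\text{always},\\ n^{-1-c}&\text{if those ancestors are at least }R\text{ levels earlier}.\end{cases}\tag{2}$$

### A.3 Weighted $U$-statistics

In this section $I=[s]$. For a function of row sets, write

$$\Delta_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\}),\qquad |\nabla F|^2(S)=\sum_{i\in S}(\Delta_iF(S))^2.$$

For $a\le b\le a_*$, start from any set $S_a=S$ and take successive uniform halves $S_{a+1},\dots,S_b$, using signs $v_{i\ell}$. Define

$$t_\ell=m_\ell^{-1/2}\sum_{i\in S_\ell}v_{i\ell}g_i,\qquad\Psi=\prod_{\ell=a}^{b-1}\rho(t_\ell),$$

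$$\mathcal Z_{a,b}(S)=\mathbb E\Psi,\qquad H_{a,b}f(S)=\frac{\mathbb E[\Psi f(S_b)]}{\mathcal Z_{a,b}(S)}.$$

Thus $H_{a,a}f=f$. Note that $\sup\Psi/\inf\Psi\le e^{O(L^2)}$.

**Lemma A.4.** *Let $b>a$, $\lambda=m_b/m_a$, $|f|\le1$ and $H=H_{a,b}f$. For every $S$ and $i\ne j$,*

$$|\Delta_i\log\mathcal Z_{a,b}|\le\Lambda/m_a,\qquad|\Delta_iH|\le\Lambda\lambda,\qquad|\Delta_i\Delta_jH|\le\Lambda\lambda^2.$$

*If $|S|\le4m_a$, then also $|\nabla H|^2\le\Lambda\lambda$.*

*Proof.* The vector $(t_\ell)$ is a sum of independent row contributions $\eta_i$. They satisfy

$$\mathbb E\eta_i=0,\qquad|\eta_i|_1\le\Lambda m_b^{-1/2},\qquad\mathbb E|\eta_i|_1^2\le\Lambda/m_a,$$

because a row reaches level $\ell$ with probability $m_\ell/m_a$. Partial derivatives of $\Psi$ up to order four are bounded by $\Lambda\Psi$. So a shift by $\eta_i$ changes $\Psi$ by a factor $1+O(\Lambda m_b^{-1/2})$. For $\mathcal A_i\Psi=\mathbb E\Psi(\cdot+\eta_i)-\Psi$, Taylor's formula gives

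$$|\mathcal A_i\Psi|\le\Lambda\Psi/m_a,\qquad|\mathcal A_i\mathcal A_j\Psi|\le\Lambda\Psi/m_a^2 .$$

Let $\mathcal N=\mathbb E[\Psi f]$ and $\mathcal Z=\mathcal Z_{a,b}$. Row $i$ reaches $S_b$ with probability $\lambda$, and then $\eta_i$ takes a fixed value $\eta_i^+$. Hence

$$\Delta_i\mathcal N=\mathbb E[(\mathcal A_i\Psi)f]+\lambda\,\mathbb E[\Psi(\cdot+\eta_i^+)\,\Delta_if],\tag{3}$$

where the expectations on the right omit row $i$. Applying (3) once and twice gives $|\Delta_i\mathcal N|\le\Lambda\lambda\mathcal Z$ and $|\Delta_i\Delta_j\mathcal N|\le\Lambda\lambda^2\mathcal Z$. Taking $f=1$ gives the same bounds for $\mathcal Z$, with $1/m_a\le\lambda$ in place of $\lambda$. The first three claims follow by taking ratios.

The last claim is a level-one inequality in the style of [21]. For $i\in S$, put

$$e_i=\mathbb E\big[(\mathbf 1\{i\in S_b\}-\lambda)\Psi f\big]/\mathcal Z,$$

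so that $|e_i|\le C\lambda$. The last term of (3) equals

$$\mathbb E[\mathbf 1\{i\in S_b\}\Psi f]-\lambda\,\mathcal N(S\setminus\{i\})+O(\Lambda\lambda m_b^{-1/2})\mathcal Z.$$

Rearranging gives $(1-\lambda)\Delta_iH=e_i+O(\Lambda\lambda m_b^{-1/2})$. The squares of these errors sum to at most $\Lambda\lambda$.

By Bernstein's inequality, except rarely,

$$\Big|\sum_ie_i(\mathbf 1\{i\in S_b\}-\lambda)\Big|\le\Lambda(\sqrt\lambda\,|e|_2+\lambda).$$

Integrating the sum against $\Psi f/\mathcal Z$ gives $|e|_2^2\le\Lambda(\sqrt\lambda\,|e|_2+\lambda)$. Thus $|e|_2^2\le\Lambda\lambda$. ∎

**Lemma A.5.** *For a function $F$ of a uniform half $S'$ and $p\ge2$,*

$$\|F-\mathbb EF\|_p\le Cp^{3/2}\,\big\||\nabla F|\big\|_p.$$

*Proof.* Reveal memberships in order. The martingale increments satisfy

$$d_i^2=\tfrac14\mathbb E[\Delta_iF\mid\mathcal F_{i-1}]^2\le\mathbb E[\mathbf 1\{i\in S'\}(\Delta_iF)^2\mid\mathcal F_{i-1}].$$

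Now apply two inequalities from [4]. Burkholder's inequality states that $\|\sum d_i\|_p\le Cp\,\|(\sum d_i^2)^{1/2}\|_p$. The dual Doob inequality states that $\|\sum\mathbb E[y_i\mid\mathcal F_{i-1}]\|_{p/2}\le Cp\,\|\sum y_i\|_{p/2}$ for $y_i\ge0$. ∎

We always take $p=L^3$. By Markov's inequality, deviations beyond $e$ times the bound are then rare.

### A.4 The Representation

Let $G(S)$ be the expected output from the fresh state at $([s],S)$, with $G(S)=0$ if that node has no weight. Define kernels downward from level $a_*$ by

$$f_a(S)=\Big(G(S)-\sum_{a<b\le a_*}H_{a,b}f_b(S)\Big)\mathbf 1\{S\text{ is }a\text{-good}\}.$$

Then $G=\sum_{b\ge a}H_{a,b}f_b$ on $a$-good sets. All these functions depend only on the marks in their argument, and symmetrically so. Let $\delta_a$ be the supremum of $|\mathbb E_hT-G(S)|$ over admissible states $h$ at nodes $([s],S)$ of level $a$.

**Proposition A.6.** *For $a\le a_*$,*

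$$\delta_a\le n^{-\kappa}m_a^{-1/2},\qquad\|f_a\|_\infty\le\Lambda m_*/m_a+2n^{-\kappa}m_a^{-1/2}.$$

*If $a<a_*$ and $S'$ is a uniform half of an $a$-good set $S$, then except rarely*

$$|G(S')-G(S)|\le\Lambda m_*m_a^{-1/2}.\tag{4}$$

*Proof.* We use downward induction. Outputs are bounded by $CL^3$, so $\|f_{a_*}\|_\infty\le CL^3$. By (2), $\delta_a\le CL^3n^{-2\kappa}$, which suffices for $a>a_*-R$.

Suppose the claims hold at all levels greater than $a$. Then

$$\sum_{b>a}\sqrt{m_b}\,\|f_b\|_\infty\le\Lambda\sqrt{m_*}\le m_*.\tag{5}$$

Fix an $a$-good $S$. The first step of the fresh run has a density $q$ as in Lemma A.1(i), averaged over $K'$. Except rarely, it leads to an admissible state. Thus

$$|G(S)-\mathbb E[q\,G(S')]|\le\delta_{a+1}.\tag{6}$$

By Lemmas A.4 and A.5, except rarely, $H_{a+1,b}f_b(S')$ is within $\Lambda\sqrt{m_b/m_a}\,\|f_b\|_\infty$ of its mean. For $b=a+1$ this is trivial. Summing over $b$ and using (5) and (6) proves (4).

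Next, $H_{a,b}f(S)=\mathbb E[q_b\,H_{a+1,b}f(S')]$, where $q_b$ is the probability density proportional to $\rho(t_a)\mathcal Z_{a+1,b}(S')$. By the same two lemmas, $\log\mathcal Z_{a+1,b}(S')$ is within $\Lambda m_a^{-1/2}$ of its mean except rarely. Lemma A.1(i) therefore gives $\mathbb E|q-q_b|\le\Lambda m_a^{-1/2}$. Since $q-q_b$ integrates constants to zero,

$$|f_a(S)|\le\delta_{a+1}+\sum_{b>a}\frac{\Lambda}{\sqrt{m_a}}\sqrt{\frac{m_b}{m_a}}\,\|f_b\|_\infty\le\delta_{a+1}+\frac{\Lambda m_*}{m_a}.$$

The earlier kernels enter only through the final bound in (5), so $\Lambda$ does not grow during the induction.

Finally, let $a\le a_*-R$ and let $h$ be admissible. By (2), couple its run with the fresh run so that their first $R$ steps agree with probability at least $1-n^{-2\kappa}$. If they agree, the second case of (2) applies to the resulting states. If they do not, compare each resulting value with $G$ and apply (4) $R$ times along each run. This gives

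$$\delta_a\le CL^3n^{-1-c}+n^{-2\kappa}\big(2\delta_{a+R}+\Lambda m_*m_a^{-1/2}\big)\le n^{-\kappa}m_a^{-1/2}.\qquad∎$$

Write $\xi$ for a quantity of size $n^{-\kappa+o(1)}$. When $m_a\ge\sqrt n/2$, split $G=G_1+G_2+f_a$ on $a$-good sets. Here $G_1$ collects the terms with $m_b\le n^{2\kappa}$, and $G_2$ collects the other terms with $b>a$. In the first group $\|f_b\|_\infty\le L^C/m_b$, and in the second $\sqrt{m_b}\|f_b\|_\infty\le\xi$. On sets of size at most $4m_a$, Lemma A.4 gives

$$|\Delta_iG_1|\le\frac{L^C}{m_a},\qquad|\Delta_i\Delta_jG_1|\le\frac{\xi}{m_a^{3/2}},\qquad|\nabla G_2|+|f_a|\le\frac{\xi}{\sqrt{m_a}}.\tag{7}$$

The next lemma deals with the steps taken before all signal features have been found.

**Lemma A.7.** *If $h$ is admissible at a node $(I,S)$ whose level is bounded by a constant, then $|\mathbb E_hT-G(S)|\le n^{-1/2-c}$.*

*Proof.* We first show that if $S$ is $a$-good and $m_a\ge\sqrt n$, then except rarely

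$$|G(S')+G(S\setminus S')-2G(S)|\le\xi m_a^{-1/2}.\tag{8}$$

Use (7) at level $a+1$, and let $\Sigma=G_1(S')+G_1(S\setminus S')$. The difference

$$\Delta_i\Sigma=\Delta_iG_1(S')-\Delta_iG_1(S\setminus S')$$

has mean zero. Lemma A.5 gives $\|\Delta_i\Sigma\|_p\le\xi/m_a$. A second application gives $\|\Sigma-\mathbb E\Sigma\|_p\le\xi m_a^{-1/2}$. The terms $G_2$ and $f_{a+1}$ fluctuate by no more than this. So $G(S')+G(S\setminus S')$ is within $\xi m_a^{-1/2}$ of a constant. Equation (6) and the symmetry of $q$ identify the constant, which proves (8).

Now follow the run until $I=[s]$ or the level is $a_*$. Each step is a signal step with conditional probability at least $K/d$. Fix $\vartheta\in(1-\gamma,2^{-1/2})$. The probability of at least $k$ noise steps before stopping is at most

$$\sum_{j<s}\binom kj(1-K/d)^{k-j}\le C\vartheta^k.$$

Signal steps leave $G(S)$ unchanged. Noise steps have symmetric laws bounded by $2d\,\nu$. By (8) and (4), a noise step at level $a$ changes $G(S)$ in conditional mean by at most $\xi m_a^{-1/2}$ if $m_a\ge\sqrt n$, and by at most $n^{o(1)}m_a^{-1/2}$ otherwise. Since $\sqrt2\,\vartheta<1$, these changes sum to at most $n^{-1/2-c}$ in expectation.

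If the run stops at level $a$ with $I=[s]$, its value is within $\delta_a$ of $G$. These errors also average to at most $n^{-1/2-c}$. The remaining case contributes at most $CL^3\vartheta^{a_*}\le n^{-1/2-c}$. ∎

### A.5 Two Trees

Let $T,T'$ be grown on the same noise columns, with counts $N,N'$ and independent randomization. Put $G_0=G([n])$, and let $G_0'$ be its analogue for the second tree.

**Proposition A.8.** *If $[n]$ is $0$-good, then given the marks,*

$$\big|\mathbb E[(T-G_0)(T'-G_0')]\big|\le n^{-1-c}.$$

*Proof.* Put $R_1=401R$. The *top* of a tree is its run until it reaches level $R_1$. Let $h,h'$ be the states computed from the two tops separately. Write $S_b,S_b'$ for the row sets at level $b$. By a union bound, except rarely, every row set defined by $b\le2R_1$ noise features is $b$-good.

*Step 1: shared winners.* Suppose column $j$ wins at one node of each tree. Both nodes are also reached when $j$ is disabled, and those two runs are independent of column $j$. In regular runs, that column lies in both extreme sets. We may therefore bound the probability of sharing by summing $\nu(\mathcal E\cap\mathcal E')$ over $j$ and over $n^{o(1)}$ pairs of nodes. With Lemma A.1(ii), this has two consequences.

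(a) Except with probability $n^{-1-c}$, no column wins at two nodes of which one is good and the other has share at most $\beta_0$ in it.

(b) Let $p_k$ be the probability that the tops share $k$ extreme winners, at good nodes and in the same order, maximized over sets of disabled columns. Disabling the last of these winners preserves the first $k-1$. The rows drawn by the other tree have share at most $2/3$, so $p_k\le d^{-0.01+o(1)}p_{k-1}$. Hence $p_{200}\le d^{-2+o(1)}$.

By (a), a column shared by the tops is used at levels differing by less than $R$. If more than $400R$ columns were shared, taking every $2R$-th would give 200 in the same order. By (b), we may therefore assume that at most $400R$ are shared.

It follows that $S_{R_1}\cap S_b'$ is good at a level of at least $b+R$, for each $b\le R_1$. So $S_{R_1}$ has share at most $\beta_0$ in every top node of the second tree, and conversely. By (a) again, neither tree uses a top winner of the other after its own top. At a cost of $n^{-1-c}$ in probability, we disable all top winners for both continuations.

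*Step 2: comparison with independent runs.* Suppose two runs start from admissible states and use common columns that obey the constraints of both. Apply Lemma A.3 to the second run, with the additional constraints of the first state. Then apply it to the first run, given the whole transcript of the second. To average the last term of that lemma, use the bound $2d\,\nu$ on the laws of the second run's winners.

The joint law is thereby within total variation distance

$$n^{o(1)}\Big(d^{-1}+d\,\mathbb E\max\nu(\mathcal E\cap\mathcal E')\Big)\tag{9}$$

of the product law. The expectation is under the product law. The maximum is over one extreme set from each tree, including those of ancestors, with at least one of the two belonging to a continuation.

*Step 3: the continuations.* Work under $\mathbb P_h\otimes\mathbb P_{h'}$. While $m_b\ge n^{1/8}$, the intersection $S_{R_1}\cap S_b'$ stays good under successive noise splits, except rarely. Thus $S_{R_1}$ has share at most $\beta_0$ in all such nodes, and conversely. Every pair in (9) containing such a node has $d\,\nu(\mathcal E\cap\mathcal E')\le n^{-1-c}$.

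By (2) and Lemma A.1(i), a noise step at these levels has a law within $n^{-c}$ of $\rho(t)\nu$. Changing two entries of a column changes $\rho(t)$ by a factor $1+O(n^{-c})$. So two given rows both survive the step with probability at most $1/4+n^{-c}$. At the first level $b$ with $m_b<n^{1/8}$, this gives

$$\mathbb P(|S_b\cap S_b'|\ge2)\le Cn^2\,16^{-b}\le Cn^{-3/2}.$$

If two nodes have at most one row in common, conditioning on that entry and using sign symmetry gives $\nu(\mathcal E\cap\mathcal E')=\pi^2$. In all cases this measure is at most $\pi$. Hence (9) is at most $n^{-1-c}$, and

$$\mathbb E[(T-G_0)(T'-G_0')]=\mathbb E\big[(\mathbb E_hT-G_0)(\mathbb E_{h'}T'-G_0')\big]+O(n^{-1-c}).$$

*Step 4: the tops.* By Lemma A.7 and (4), each factor on the right is at most $n^{-1/2+o(1)}$ in absolute value, except rarely. Apply (9) to the two tops, started from fresh states. The bootstrap share bound $2/3$ shows that they are within $n^{-c}$ of independent. The last expectation thus equals

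$$(\mathbb ET-G_0)(\mathbb ET'-G_0')+O(n^{-1-c}).$$

Lemma A.7 at the root completes the proof. ∎

### A.6 Proof of Theorem 3.1

The marks are now random. Each bootstrap count vector is a Poisson vector conditioned on an event of probability at least $c/\sqrt n$. By (A3), truncation and Hoeffding's inequality, the marks are bounded by $L^3$ and $[n]$ is $0$-good, except rarely. Also $|T|,|G_0|\le\max_i|Y_i|$.

The two trees are independent given the data. So Proposition A.8 gives

$$\mathbb E(V_n-\mathbb E_*G_0)^2=\mathbb E[(T-G_0)(T'-G_0')]\le n^{-1-c}.\tag{10}$$

Fix $N,N'$ bounded by $L^3$. When evaluating $G_1$ and $G_2$ at level $0$, replace $\varepsilon_i$ by $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le L^3\}$. Then $G_0=G_1+G_2+O(\xi n^{-1/2})$ except rarely.

Deleting row $i$ removes all dependence on $Z_i$. Hence $F$ and $\Delta_iF$ have the same Hoeffding components on index sets containing $i$, and likewise for pairs. As in the Efron–Stein inequality [9], (7) yields:

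- $\operatorname{var}(G_2)\le\mathbb E|\nabla G_2|^2\le\xi^2/n$.
- The components of $G_1$ of order at least two have total variance at most $\sum_{i<j}\mathbb E(\Delta_i\Delta_jG_1)^2\le\xi^2/n$.
- Each first-order component of $G_1$ is bounded by $L^C/n$.

Average over the counts. By exchangeability, the averaged first-order components have the form $\phi_n(Z_i)/n$ for a single function $\phi_n$. With (10), this proves the linear expansion and the upper bound on $\sigma_n^2$.

Adding a constant to every response adds the same constant to $V_n$. The Cramér–Rao inequality for this location family gives $\sigma_n^2\ge1/(n\mathcal I)$. The normal approximation follows from the Berry–Esseen theorem for the sum and Chebyshev's inequality for the remainder.

Finally, $G_0$ uses only rows with $X_{i,[s]}=x_{[s]}$, for which $Y_i=\varepsilon_i$. It is an odd function of the errors. If these are symmetric, then $\mathbb EG_0=0=\mu(x)$, and (10) gives the bias bound. ∎

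### A.7 Proof of Theorem 4.1

The event $\{N_i=N_i'=0\}$ has probability bounded away from zero. Thus (10) also holds for $V_{(i)}$ and $\mathbb E_*[G_0\mid N_i=0]$.

Couple the conditioned and unconditioned resamples by reassigning the draws of row $i$ uniformly to other rows. Except rarely, this changes at most $L^3+1$ marks, and both configurations are bounded and good. Changing a mark amounts to deleting and reinserting a row. By (7), it changes $G_1+G_2$ by at most $\xi n^{-1/2}$. Hence $\|V_{(i)}-V_n\|_2\le n^{-1/2-c}$, and

$$V_{(i)}=\mathbb EV_{(1)}+\frac1n\sum_{j\ne i}\phi_n(Z_j)+Q_i,\qquad\|Q_i\|_2\le n^{-1/2-c}.$$

Here $Q_i$ is one symmetric function $Q$, evaluated on the observations other than $Z_i$. In terms of its Hoeffding components $Q_U$, orthogonality gives

$$\mathbb E\sum_i(Q_i-\bar Q)^2=(n-1)\{\operatorname{var}Q_1-\operatorname{cov}(Q_1,Q_2)\}=\sum_U|U|\,\|Q_U\|_2^2.$$

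Sets with $|U|\le L^2$ contribute $o(1/n)$.

For larger sets, fix a resample and let $T_U$ be the corresponding component of the tree. It vanishes unless every row of $U$ is drawn. Multinomial counts are negatively associated [11], so given $N_i=0$ this has probability at most $(2/3)^{|U|}$. By Cauchy–Schwarz,

$$\|Q_U\|_2^2\le(2/3)^{|U|}\,\mathbb E_*\big[\|T_U\|_2^2\mid N_i=0\big].$$

These sets therefore contribute at most $n(2/3)^{L^2}\,\mathbb E\max_jY_j^2=o(1/n)$.

Since $V_{(i)}-\bar V=-(\phi_n(Z_i)-\bar\phi_n)/n+Q_i-\bar Q$, we obtain

$$\hat\sigma_n=\frac1n\Big(\sum_i(\phi_n(Z_i)-\bar\phi_n)^2\Big)^{1/2}+o_P(n^{-1/2}).$$

The function $\phi_n$ is bounded by $L^C$, and its variance $n\sigma_n^2(1+o(1))$ is bounded away from zero. Chebyshev's inequality gives $\hat\sigma_n/\sigma_n\to1$ in probability. The coverage statements follow from Slutsky's theorem.

With $B$ trees, every observation is omitted by at least $B/4$ of them with probability tending to one. Since $\mathbb E\max_jY_j^2\le CL^2$, the Monte Carlo error is $O_P(L/\sqrt B)$ for $V_n$ and $O_P(L\sqrt{n/B})$ for $\hat\sigma_n$. Both are $o_P(n^{-1/2})$ when $B/(nL)^2\to\infty$. ∎
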